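# An accelerated barrier method with application to robust PageRank: high accuracy in subquadratic time on sparse graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The robust PageRank vector of Juditsky and Polyak minimizes $\|Ax-x\|_2+\varepsilon\|x\|_2$ over the simplex. For a column-stochastic $N\times N$ matrix with $m$ nonzero entries and any $\varepsilon>0$, we give a randomized algorithm that attains relative accuracy $\delta$ in $mN^{2/3}$ real arithmetic operations, up to factors polylogarithmic in $N$, $\varepsilon+1/\varepsilon$ and $1/\delta$. For $m=O(N)$ this is $N^{5/3}$, whereas the earlier bounds known to us are at least quadratic in $N$ or polynomial in $1/\delta$. The same bound holds for ridge-regularized nonnegative least squares with any directed Laplacian, with polylogarithmic dependence on the size of the data. We also derive a nearly linear bound for fixed $\varepsilon$ and $\delta$, and show that at high accuracy the max-norm version of robust PageRank is as hard as sparse linear feasibility over a box.**

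## I. INTRODUCTION

Let $A$ be a column-stochastic $N\times N$ matrix with $m$ nonzero entries, and let $\Delta$ be the unit simplex. Juditsky and Polyak [1] proposed to rank pages by the vector

$$x^*=\operatorname*{argmin}_{x\in\Delta}f(x),\qquad f(x)=\|Ax-x\|_2+\varepsilon\|x\|_2, \tag{1}$$

where $\varepsilon>0$ bounds the uncertainty in $A$. Tremba and Nazin [2] sought an efficient method for (1) in huge dimension. After $n$ steps, their deterministic and randomized mirror descent algorithms have additive errors of order $\sqrt{\ln N/n}$ and $\sqrt{N\ln N/n}$ for fixed $\varepsilon$. The optimal value $f^*$ can be as small as $\varepsilon/\sqrt N$. Hence even constant relative accuracy takes quadratic work by these bounds.

The ordinary PageRank vector can now be computed to high accuracy in nearly linear time [3], [4], [5]. The known methods for (1) fall well short of this.

- Faster first-order methods for games between a simplex and a ball [6], [7], [8], [9] remain polynomial in the inverse additive error.
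- General high-accuracy methods take at least matrix multiplication time [10], [11], which is at least $N^2$.
- Fast methods for nonnegative quadratic programs on graphs [12], [13] need the Hessian to be a symmetric M-matrix. Here the Hessian is $(I-A)^T(I-A)$ plus a diagonal, and its off-diagonal entries have both signs.

Many small extensions of Laplacian problems are as hard as general linear systems or linear programs [14], [15]. It was therefore unclear whether the Markov structure in (1) helps at high accuracy.

We show that it does. Problem (1) can be solved in $\tilde O(mN^{2/3})$ operations for every $A$ and $\varepsilon$, with no assumption on mixing, reversibility or degrees (Theorem 3). This follows from the same bound for a class of quadratic programs (Theorem 2). The norm matters: for the max-norm version proposed at the end of [2], such a bound would give a subquadratic algorithm for general sparse linear feasibility over a box (Theorem 4).

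Several ingredients are borrowed. The factored preconditioner comes from PDE-constrained optimization [16], [17]. The passage from a trace bound to $N^{1/3}$ iterations follows Spielman and Woo [18]. Our implicit step is Güler's accelerated proximal step [19], and the outer loop is a barrier method [20]. Low-rank correction of a stale Newton matrix goes back to Karmarkar [21]; see also [22].

The new ingredient is the centering procedure (Theorem 1). It makes a long move along the central path at essentially the cost that this preconditioner gives for one Newton system. Coordinates are taken out of the proximal metric as they become nonlinear, and the accelerated iteration continues without a restart. A removable penalty ensures that few coordinates are ever taken out.

Section II fixes notation and Section III states the algorithms. Section IV applies them to (1). The proofs are in Section V.

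## II. PRELIMINARIES

The norm $\|\cdot\|$ is Euclidean, $\|x\|_H^2=x^THx$, and $\mathbf 1$ is the vector of ones. Division of vectors is coordinatewise. Subscripts that are sets select subvectors and submatrices. Throughout,

$$k\doteq\lceil N^{1/3}\rceil .$$

We count operations on real numbers, including square roots and logarithms.

### A. The quadratic problem

Let $L\in\mathbb R^{N\times N}$ have nonpositive off-diagonal entries, nonnegative column sums, and $O(m)$ nonzeros, where $m\ge N$. Every directed Laplacian, in particular $I-A$, has this form. Consider

$$\min_{x\ge0}F(x),\qquad F(x)=\tfrac12x^TQx-b^Tx,\qquad Q=L^TL+\operatorname{diag}(d). \tag{2}$$

We assume $|L_{ij}|,|b_i|\le\Lambda$ and $1/\Lambda\le d_i\le\Lambda$ for some $\Lambda\ge2$. The target accuracy is $\delta\in(0,1/2)$. A quantity is *polynomially bounded* if it is at most a fixed power of $N\Lambda/\delta$. The symbol $\tilde O$ hides fixed powers of $\ln(N\Lambda/\delta)$.

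The minimizer $x_F$ satisfies $F(x_F)\le0$, so $\|x_F\|\le2\Lambda^2\sqrt N$. After dividing $b$ by this number and $\delta$ by its square, we may assume $\|x_F\|\le1$.

### B. Barrier and proximity measure

For $\mu>0$, let $x(\mu)$ minimize

$$\Phi_\mu(x)=F(x)/\mu+\tfrac12\|x\|^2-\sum_i\ln x_i .$$

Put $H_\mu=Q/\mu+I$ and $j(s)=s+1/s-2$. We measure proximity to $x(\mu)$ by

$$J_\mu(x)\doteq\nabla\Phi_\mu(x)^T(x-x(\mu))=\|x-x(\mu)\|_{H_\mu}^2+\sum_ij\!\left(\frac{x_i}{x_i(\mu)}\right). \tag{3}$$

### C. Local coordinates

Fix $\mu$ and $x^0>0$. Let $X=\operatorname{diag}(x^0)$ and write $x=X(\mathbf 1+\xi)$. Up to a constant, $\Phi_\mu(x)$ equals

$$\tfrac12\|B\xi\|^2+\sum_i\left(\tfrac12c_i\xi_i^2+g_i\xi_i-\ln(1+\xi_i)\right), \tag{4}$$

where $B=LX/\sqrt\mu$, $c_i=(1+d_i/\mu)(x_i^0)^2$ and $g=X(\nabla F(x^0)/\mu+x^0)$. Define

$$K=\operatorname{diag}(\sqrt{1+c_i}),\qquad M=B+K,\qquad R=KM^{-1}.$$

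The matrix $M$ has nonpositive off-diagonal entries, and $\mathbf 1^TM\ge\mathbf 1^TK\ge\mathbf 1^T$. Hence $M^{-1}\ge0$ entrywise, and

$$R\ge0,\qquad \mathbf 1^TR\le\mathbf 1^T,\qquad\|M^{-1}\|\le\sqrt N. \tag{5}$$

In the variable $z=M\xi$,

$$K\xi=Rz,\qquad B\xi=z-Rz. \tag{6}$$

The Hessian of (4) at zero thus becomes $(I-R)^T(I-R)+R^TR$. It can still be ill-conditioned. For example, if $K=I$ and $B=I-e_1\mathbf 1^T$, it equals $(I+\mathbf 1\mathbf 1^T)/2$. However, by (5) only a few rows of $R$ can have large sums.

### D. Known subroutines

We use three published results. In the first two, $\zeta$ is any inverse polynomial accuracy. Their failure probability can be made inverse polynomially small by repetition, keeping the smallest residual or the smallest value.

*Fact 1 ([5, Theorem 2], with the solver of [4]):* Let $M$ have $O(m)$ polynomially bounded nonzero entries, nonpositive off-diagonal entries, and column sums at least one. Then $M^{-1}r$ and $M^{-T}r$ can be computed with error $\zeta\|r\|$ in $\tilde O(m)$ operations.

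*Fact 2 ([23]):* Let a convex function on a cube in $\mathbb R^n$ have value and gradient computable in $O(n^2)$ operations. It can be minimized to within $\zeta$ times its range in $n^3\ln^{O(1)}(n/\zeta)$ operations.

*Fact 3 ([24]):* Suppose that in (2) we have $Q\succeq\lambda I$ and $Q_{ii}\le\beta$ for all $i$. After $t$ steps from zero, accelerated proximal coordinate descent has expected error at most $2(1-\sqrt{\lambda/\beta}/N)^t|F(x_F)|$. Each step costs one pass over a uniformly random column of $L$.

## III. ACCELERATED BARRIER METHOD

### A. Centering: Algorithm 1

Let $\ell_\rho(s)=-\ln(1+s)$ for $1+s\ge\rho$, continued to the left by its second-order Taylor polynomial. Then $0<\ell_\rho''\le\rho^{-2}$. Denote by $\Phi(\xi)$ the function (4) with each term $-\ln(1+\xi_i)$ replaced by $\ell_\rho(\xi_i)$, where $\rho=(8k)^{-2}$.

Let $h$ be the Huber function: $h(s)=s^2/2$ for $|s|\le1$, and $h(s)=|s|-1/2$ otherwise.

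The algorithm maintains a small set $S$ of coordinates, with complement $O$. Define

$$\Phi_S(\xi)=\Phi(\xi)+\frac1{200}\sum_{i\in O}h(\xi_i),$$

$$\|v\|_S^2=v^TWv=\|(Mv)_O\|^2+\eta\|Mv\|^2,\qquad\eta=\frac1{8k}.$$

Let $\widehat\Phi_S$ be $\Phi_S$ with $\ell_{1/2}$ in place of $\ell_\rho$ for $i\in O$. The two functions have the same gradient wherever $\xi_i\ge-1/2$ for all $i\in O$.

Given a state $(T,\xi,v,S)$, the *trial step* of length $a\in[0,1/k]$ is the pair $(\xi(a),v(a))$ that solves

$$\xi(a)=\frac{T\xi+a\,v(a)}{T+a},\qquad a\nabla\widehat\Phi_S(\xi(a))+W(v(a)-v)=0. \tag{7}$$

We compute $v(a)$ to a sufficiently small inverse polynomial error and define $\xi(a)$ by the first equation exactly.

The *load* of coordinate $i$ at a pair $(\xi,v)$ is $\max\{2|\xi_i|,|(Mv)_i|\}$. The load of the pair is the largest load over $i\in O$, or zero if $O$ is empty.

1) Compute $R\mathbf 1$ to within $1/4$ in each coordinate. Let $S_0$ consist of the coordinates whose computed value is at least $3k^2/4$. Set $S=S_0$, $T=1$ and $\xi=v=0$.

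2) While $T<100$:
   - Compute the trial step with $a=1/k$. If its load exceeds $1$, bisect on $a\in[0,1/k]$ until the load lies in $[1/2,1]$.
   - Replace $(T,\xi,v)$ by $(T+a,\xi(a),v(a))$.
   - Move into $S$ every $i\in O$ whose load is at least $1/2$.

3) Let $a_t$ and $\xi^t$ be the accepted lengths and points. Output
$$\bar x=X(\mathbf 1+\bar\xi),\qquad\bar\xi=\frac{\sum_ta_t\xi^t}{\sum_ta_t}.$$

**Theorem 1 (centering):** Let $1/\mu$ and $\|x^0\|$ be polynomially bounded, and let $J_\mu(x^0)\le J$ with $1\le J\le6k$. Except with inverse polynomially small probability, Algorithm 1 uses $\tilde O(mk)$ operations and returns $\bar x>0$ with $J_\mu(\bar x)\le J/2$. □

### B. Path following: Algorithm 2

1) Set $x=\mathbf 1$ and $\mu=1+\|\nabla F(\mathbf 1)\|$.

2) While $\mu>\delta/(6N)$, divide $\mu$ by $1+1/(2k)$ and update $x$ by $\lceil\log_26k\rceil$ successive calls of Algorithm 1.

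3) Output $x$.

**Theorem 2 (quadratic problem):** Under the assumptions of Section II-A, with probability at least $1-\delta$, Algorithm 2 uses $\tilde O(mN^{2/3})$ operations and returns $x\ge0$ with $F(x)\le F(x_F)+\delta$. □

### C. Choice of the parameter

The value $k\approx N^{1/3}$ balances four costs. At most $O(N/k^2)$ rows of $R$ have sums of order $k^2$ or more. The remaining rows form a matrix of norm at most $k$, so acceleration needs $O(k)$ full steps. A relative change $1/k$ in $\mu$ creates proximity $O(N/k^2)$, and this also bounds the number of coordinates moved into $S$. Finally, dense algebra on $S$ costs $\tilde O(|S|^3)=\tilde O(N)$, which is within the cost of one call of Fact 1.

## IV. APPLICATION TO THE ROBUST PAGERANK

### A. Main result

In this section $\tilde O$ hides powers of $\ln\big(N(\varepsilon+1/\varepsilon)/\delta\big)$.

**Theorem 3 (robust PageRank):** Let $A$ be column-stochastic with $m$ nonzero entries, let $\varepsilon>0$, and let $0<\delta<1/2$. With probability at least $1-\delta$, one can compute $x\in\Delta$ such that

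$$f(x)\le(1+\delta)f^*,\qquad\|x-x^*\|^2\le2N\delta,$$

within either of the following operation counts:

(a) $\tilde O(mN^{2/3})$;

(b) $\tilde O\big(m+m/(\varepsilon\sqrt\delta)\big)$. □

### B. Calculation complexity

Part (a) is the main result. On graphs of bounded average degree, it gives the ranking vector itself to any inverse polynomial precision in $\tilde O(N^{5/3})$ operations. The bound is subquadratic whenever $m\le N^{4/3-c}$ for a constant $c>0$.

Part (b) is much easier, since it only combines the same reduction with Fact 3. It is nearly linear for fixed $\delta$ when $\varepsilon$ is bounded below. This covers the choice $\varepsilon=1$ used in the experiment of [2].

### C. The max-norm version

Paper [2] suggests studying (1) with both norms replaced by max-norms. Take $\varepsilon=1$ and put $f_\infty(x)=\|Ax-x\|_\infty+\|x\|_\infty$.

**Theorem 4 (max-norm):** Let $C\in\mathbb Z^{p\times q}$ and $b\in\mathbb Z^p$ have entries bounded in absolute value by $U\ge1$, with at most three nonzeros in each column of $C$. Put $n=p+q$, and suppose that $Cu=b$ has a solution in $[0,1]^q$.

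In $O(n)$ operations one can construct a column-stochastic matrix $A$ with $O(n)$ nonzeros and the following property. Any $x\in\Delta$ with $f_\infty(x)\le(1+\delta)\min_\Delta f_\infty$ yields, in $O(n)$ operations, a point $u\in[0,1]^q$ with $\|Cu-b\|_\infty\le\delta(nU)^{O(1)}$. □

The restriction on columns loses nothing: give each occurrence of a variable its own copy, and join the copies by a chain of equalities. An analogue of Theorem 3(a) for $f_\infty$ would therefore solve general sparse systems of this kind in subquadratic time. We know of no such algorithm even without the box constraints; see [25] for sparse linear systems. The reduction is in the spirit of the hardness of packing programs [15].

## V. PROOFS

The first lemma collects estimates on the local problem, and the second implements a trial step. We then prove the four theorems in order.

**Lemma 1:** Under the assumptions of Theorem 1, let $\xi^*$ correspond to $x(\mu)$, and put $z^*=M\xi^*$.

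(i) The point $\xi^*$ minimizes $\Phi$, and $\mathcal J(\xi)\doteq\nabla\Phi(\xi)^T(\xi-\xi^*)$ is convex. If $\mathcal J(\xi)\le6k$, then $x=X(\mathbf 1+\xi)$ is positive and $J_\mu(x)=\mathcal J(\xi)$.

(ii) With $\Phi^*=\Phi(\xi^*)$,
$$\Phi(0)-\Phi^*\le J,\qquad\sum_ih(\xi_i^*)\le2J,\qquad\sum_ih(z_i^*)\le4J,\qquad\frac\eta2\|z^*\|^2\le J.$$
□

*Proof of Lemma 1:* The assumption $J_\mu(x^0)\le J$ reads

$$\|B\xi^*\|^2+\sum_ic_i(\xi_i^*)^2+\sum_i\frac{(\xi_i^*)^2}{1+\xi_i^*}\le J. \tag{8}$$

Thus $j(1+\xi_i^*)\le6k$, which gives $1/(8k)\le1+\xi_i^*\le8k$. The truncation is inactive at $\xi^*$, so $\nabla\Phi(\xi^*)=0$.

It follows that $\mathcal J$ is a nonnegative convex quadratic plus the terms

$$(\ell_\rho'(\xi_i)-\ell_\rho'(\xi_i^*))(\xi_i-\xi_i^*).$$

Each such term is nonnegative and continuously differentiable. It equals $j\big((1+\xi_i)/(1+\xi_i^*)\big)$ for $1+\xi_i\ge\rho$, and it is a convex quadratic to the left of this range. So it is convex, with its minimum at $\xi_i^*$. For $1+\xi_i\le\rho$ it is at least $j(1/(8k))>6k$. This proves (i).

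For (ii), convexity gives $\Phi(0)-\Phi^*\le\mathcal J(0)\le J$. The second bound follows from (8) and $h(s)\le2s^2/(1+s)$, valid for $s>-1$.

Next, $|z_i^*|\le|(B\xi^*)_i|+\sqrt{c_i}|\xi_i^*|+|\xi_i^*|$. Since $h(s+t)\le2h(s)+2h(t)$ and $h(s)\le s^2/2$,

$$h(z_i^*)\le2(B\xi^*)_i^2+2c_i(\xi_i^*)^2+\frac{4(\xi_i^*)^2}{1+\xi_i^*}.$$

This gives the third bound. Finally, (8) and $1+\xi_i^*\le8k$ give $\|z^*\|^2\le2\|B\xi^*\|^2+2\|K\xi^*\|^2\le16kJ$. ■

By (5), the entries of $R\mathbf 1$ sum to at most $N\le k^3$. The rows in $S_0$ have sums at least $k^2/2$, and the others have sums at most $k^2$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence, whenever $S\supseteq S_0$,

$$|S_0|\le2k,\qquad\|R_{OO}\|\le k. \tag{9}$$

**Lemma 2:** Let $S\supseteq S_0$, $|S|=O(k)$ and $1\le T\le100$, and let $\xi,v$ be polynomially bounded.

(i) The solution $v(a)$ of (7) exists and is unique, and $v(0)=v$. Its norm and its Lipschitz constant on $[0,1/k]$ are polynomially bounded.

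(ii) Suppose that $1/a$ is polynomially bounded, and that the $S\times S$ blocks of $R$, $R^TR$ and $RR^T$ are known to sufficient inverse polynomial accuracy. Then $v(a)$ can be computed to any inverse polynomial accuracy in $\tilde O(m)$ operations. □

*Proof of Lemma 2:* (i) The point $v(a)$ is a zero of

$$Y(a,w)=a\nabla\widehat\Phi_S\!\left(\frac{T\xi+aw}{T+a}\right)+W(w-v).$$

By (5), $W\succeq(\eta/N)I$. So $Y(a,\cdot)$ is the gradient of a strongly convex function and has a unique zero. Strong monotonicity gives

$$\|v(a)-v\|\le\frac N\eta\|Y(a,v)\|,\qquad\|v(a)-v(a')\|\le\frac N\eta\|Y(a',v(a))-Y(a,v(a))\|.$$

The map $\nabla\widehat\Phi_S$ has a polynomially bounded value at zero and a polynomially bounded Lipschitz constant. Both claims follow.

(ii) Put $\tau=(T+a)/a^2\ge k^2$ and $\hat\xi=(T\xi+av)/(T+a)$. By (7), $\xi(a)$ minimizes

$$\widehat\Phi_S(\xi')+\frac\tau2\|\xi'-\hat\xi\|_S^2 .$$

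Pass to $z=M\xi'$. By (6), the $i$-th summand of $\widehat\Phi_S$, including $\frac12(B\xi')_i^2$, depends only on $z_i$ and $(Rz)_i$. The objective therefore has the form

$$G(z)+\psi(Ez),\qquad Ez=(z_S,(Rz)_S).$$

Here the smooth convex function $\psi$ collects the summands with $i\in S$. The function $G$ collects the other summands and the proximal term.

*Conditioning.* The second derivative of $G$ in a direction $z$ has the form

$$\|(z-Rz)_O\|^2+\sum_{i\in O}\alpha_i(Rz)_i^2+\tau(1+\eta)\|z_O\|^2+\tau\eta\|z_S\|^2. \tag{10}$$

The coefficients are $\alpha_i=(c_i+\ell_{1/2}''+h''/200)/(1+c_i)\in[0,5]$, with $h''$ understood one-sidedly at $\pm1$.

Put $p=\sqrt\tau\|z_O\|$, $q=\|R_{OS}z_S\|$ and $r=\|(z-Rz)_O\|$. By (9), both $\|z_O\|$ and $\|R_{OO}z_O\|$ are at most $p$. Hence $|r-q|\le2p$ and $\|(Rz)_O\|\le p+q$.

The first three terms of (10) therefore sum to at most

$$(q+2p)^2+5(p+q)^2+2p^2\le17(p^2+q^2).$$

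Since $q^2\le5(r^2+p^2)$, they sum to at least $r^2+p^2\ge(p^2+q^2)/6$. Thus $G$ is $17$-smooth and $1/6$-strongly convex in the norm of the block diagonal matrix $V$ with blocks

$$V_{OO}=\tau I,\qquad V_{SS}=R_{OS}^TR_{OS}+\tau\eta I .$$

Consider the proximal gradient map

$$\tilde z=z-\tfrac1{17}V^{-1}\nabla G(z),\qquad z^+=\operatorname*{argmin}_{z'}\left\{\tfrac{17}2\|z'-\tilde z\|_V^2+\psi(Ez')\right\}. \tag{11}$$

Its first half contracts the $V$-norm by the factor $1-1/102$, and its second half is nonexpansive. Its fixed point is $M\xi(a)$. So $\tilde O(1)$ iterations from zero suffice.

*Cost of one iteration.* The optimality condition in (11) gives $z^+=\tilde z+V^{-1}E^T\beta$ with $\beta=-\nabla\psi(Ez^+)/17$, a polynomially bounded vector. It is therefore enough to minimize

$$\tfrac{17}2\beta^T\Gamma\beta+\psi(E\tilde z+\Gamma\beta),\qquad\Gamma=EV^{-1}E^T, \tag{12}$$

over a polynomially bounded cube in $\mathbb R^{2|S|}$.

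The matrices $V_{SS}^{-1}$ and $\Gamma$ are obtained in $O(k^3)$ operations from $R_{SS}$ and

$$R_{OS}^TR_{OS}=(R^TR)_{SS}-R_{SS}^TR_{SS},\qquad R_{SO}R_{SO}^T=(RR^T)_{SS}-R_{SS}R_{SS}^T .$$

Fact 2 solves (12) in $\tilde O(k^3)=\tilde O(N)$ operations. Evaluating $\nabla G$ and applying $E$ and $E^T$ take $O(1)$ calls of Fact 1. The total is $\tilde O(m)$.

*Accuracy.* All the matrices and vectors above, including $V^{-1}$, are polynomially bounded. Errors $\zeta$ in the subroutines and stored blocks therefore change $\tilde z$ and $\Gamma$ by at most a polynomial multiple of $\zeta$. We symmetrize the computed $\Gamma$ and add such a multiple of $I$, so that it stays positive semidefinite.

Then (12) changes by a polynomial multiple of $\zeta$, uniformly on the cube. Its exact value is the strongly convex objective of (11) at $\tilde z+V^{-1}E^T\beta$. So the error in $z^+$ is at most a polynomial multiple of $\sqrt\zeta$. By contraction, these errors accumulate by a factor of at most $102$ in the $V$-norm. Recovering $v(a)$ from $z$ takes one more call of Fact 1 and loses another polynomial factor. An inverse polynomial $\zeta$ is thus sufficient. ■

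*Proof of Theorem 1:* Define

$$D(\xi)=\Phi^*-\Phi(\xi)-\nabla\Phi(\xi)^T(\xi^*-\xi)\ge0,$$

so that $\mathcal J=D+\Phi-\Phi^*$. Put $e_i=\frac12(|z_i^*|-1)_+^2=\frac12(z_i^*)^2-h(z_i^*)$. We use the potential

$$P=T(\Phi_S(\xi)-\Phi^*)+\tfrac12\|v-\xi^*\|_S^2-\sum_{i\in O}e_i .$$

At every accepted pair, $|(Mv)_i|\le1$ for $i\in O$, and so $\frac12((Mv)_i-z_i^*)^2\ge e_i$. Consequently

$$P\ge T(\Phi(\xi)-\Phi^*)+\frac\eta2\|M(v-\xi^*)\|^2\ge0. \tag{13}$$

By Lemma 1, initially $P\le J+J+4J=6J$.

*Effect of a step.* Let $(\xi^+,v^+)$ be accepted with length $a$. Its load is at most $1$, so

$$w\doteq\nabla\Phi_S(\xi^+)=\nabla\widehat\Phi_S(\xi^+).$$

By convexity of $\Phi_S$ and of the Huber terms,

$$\Phi_S(\xi^+)-\Phi_S(\xi)\le w^T(\xi^+-\xi),$$
$$\Phi_S(\xi^+)-\Phi_S(\xi^*)+D(\xi^+)\le w^T(\xi^+-\xi^*).$$

Add these inequalities with weights $T$ and $a$. The right side becomes $aw^T(v^+-\xi^*)$. Let $r=aw+W(v^+-v)$ be the residual of the computed step. Then

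$$aw^T(v^+-\xi^*)\le\tfrac12\|v-\xi^*\|_S^2-\tfrac12\|v^+-\xi^*\|_S^2+r^T(v^+-\xi^*).$$

Lemma 1 gives $\Phi_S(\xi^*)-\Phi^*\le J/100$. So, before $S$ is enlarged,

$$P^++aD(\xi^+)\le P+\frac{aJ}{100}+r^T(v^+-\xi^*). \tag{14}$$

*Effect of enlarging $S$.* Moving $i$ into $S$ lowers $P$ by

$$\pi_i=\frac T{200}h(\xi_i)+\left[\tfrac12((Mv)_i-z_i^*)^2-e_i\right].$$

Both terms are nonnegative. The load of $i$ is at least $1/2$, so one of three cases holds.

- If $|\xi_i|\ge1/4$, then $\pi_i\ge1/6400$.
- If $|(Mv)_i|\ge1/2$ and $|z_i^*|\le1/4$, then $\pi_i\ge1/32$.
- Otherwise $|z_i^*|>1/4$. By Lemma 1 there are at most $128J$ such coordinates.

*The invariant.* The accepted lengths sum to at most $100$. Each step shorter than $1/k$ enlarges $S$, so there are at most $100k+N$ steps. Choose the accuracy so that the last term of (14) is at most $1/(100k+N)$. Summing, and using $J\ge1$, we find that at all times

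$$P+\sum_ta_tD(\xi^t)+\sum_{i\in S\setminus S_0}\pi_i\le6J+J+1\le8J. \tag{15}$$

An inverse polynomial accuracy suffices for this choice, by induction on the steps. Indeed, (13) and (15) give one polynomial bound on all previous vectors $v$. The same bound holds for $\xi$, which is a convex combination of them. The three cases above and (15) give

$$|S|\le2k+128J+6400\cdot8J=O(k).$$

Hence Lemma 2 applies to the next step. It shows that $v^+$ is polynomially bounded and that $r$ can be made as small as required.

*Cost.* At the start of each step the load is below $1/2$. Bisection keeps an interval whose computed load is below $1/2$ at the left end and above $1$ at the right end. We compute loads to within $1/10$. By Lemma 2(i), the exact load has a polynomially bounded Lipschitz constant in $a$. The interval therefore never becomes shorter than an inverse polynomial. So bisection stops after $\tilde O(1)$ trials, and each trial has polynomially bounded $1/a$.

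When $i$ enters $S$, we compute the $i$-th columns of $R$, $R^T$, $R^TR$ and $RR^T$ by four calls of Fact 1. This maintains the blocks needed in Lemma 2. There are at most $100k+|S|=O(k)$ steps, so the total cost is $\tilde O(mk)$.

*Output.* Let $T_t$ be the value of $T$ after step $t$. By (13) and (15),

$$\sum_ta_t\mathcal J(\xi^t)\le8J+8J\sum_t\frac{a_t}{T_t}\le8J(1+\ln101).$$

Since $\sum_ta_t\ge99$ and $\mathcal J$ is convex, $\mathcal J(\bar\xi)\le J/2$. Lemma 1(i) completes the proof. ■

*Proof of Theorem 2:* Let $p=x(\mu)$, so that $\nabla F(p)=\mu(\mathbf 1/p-p)$. Since $x_F\ge0$ and $\|x_F\|\le1$,

$$0\le F(p)-F(x_F)\le\nabla F(p)^T(p-x_F)\le\mu(N-\|p\|^2+\|p\|).$$

Hence

$$\|p\|^2\le3N,\qquad F(p)-F(x_F)\le\mu(N+1/4). \tag{16}$$

We show that $J_\mu(x)\le1$ initially and after each pass through step 2. Initially, (3) gives

$$J_\mu(\mathbf 1)\le\frac{\|\nabla F(\mathbf 1)\|}{\mu}\sqrt{J_\mu(\mathbf 1)},$$

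so the claim holds.

Now let $\mu'=\mu/(1+1/(2k))$, $p'=x(\mu')$ and $J'=J_{\mu'}(p)$. Then $\nabla\Phi_{\mu'}(p)=(\mathbf 1/p-p)/(2k)$, and therefore

$$J'=\frac1{2k}\left[\sum_i\left(1-\frac{p_i'}{p_i}\right)+p^T(p'-p)\right].$$

On the other hand, (3) gives

$$J'\ge\|p'-p\|^2+\sum_i(1-p_i'/p_i)_+^2 .$$

By Cauchy–Schwarz and (16), $J'\le\sqrt{4NJ'}/(2k)$. Thus $J'\le N/k^2\le k$.

The identity $j(st)+j(s/t)=2j(s)+2j(t)+j(s)j(t)$ shows that $j(st)\le2j(s)+3j(t)$ when $j(s)\le1$. Apply this with $s=x_i/p_i$ and $t=p_i/p_i'$. For the quadratic part of (3), use the triangle inequality and $H_{\mu'}\preceq\frac32H_\mu$. We obtain

$$J_{\mu'}(x)\le3J_\mu(x)+3J'\le6k .$$

By (3) and (16), all points of proximity at most $6k$ are polynomially bounded. So Theorem 1 applies, and $\lceil\log_26k\rceil$ calls restore $J_{\mu'}(x)\le1$.

At termination, $x_i\le3p_i$, $\|x-p\|\le1$ and $\|x-p\|_Q^2\le\mu$. Hence

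$$F(x)-F(p)=\mu(\mathbf 1/p-p)^T(x-p)+\tfrac12\|x-p\|_Q^2\le\mu(2N+\sqrt{3N}+1/2).$$

Together with (16), this gives $F(x)-F(x_F)\le6N\mu\le\delta$.

There are $\tilde O(k)$ calls of Algorithm 1, each of cost $\tilde O(mk)$. A union bound over all subroutine calls gives the stated probability. ■

*Proof of Theorem 3:* Let $L=I-A$. Its columns have squared norm at most $2$. We have $\varepsilon/\sqrt N\le f^*\le\varepsilon$, where the upper bound comes from any stationary distribution.

*Reduction to one parameter.* For $0<\theta<1$, put

$$E_\theta(x)=\frac{\|Lx\|^2}\theta+\frac{\varepsilon^2\|x\|^2}{1-\theta},\qquad\chi(\theta)=\min_{x\in\Delta}E_\theta(x).$$

By Cauchy–Schwarz, $E_\theta(x)\ge f(x)^2$. The function $E_\theta(x)$ is jointly convex in $(\theta,x)$, so $\chi$ is convex. On $\Theta=[\delta/4,1-\delta/4]$ its Lipschitz constant is at most $16(2+\varepsilon^2)/\delta^2$.

Take $\theta=(1-\delta/2)\|Lx^*\|/f^*+\delta/4\in\Theta$. Then

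$$\min_\Theta\chi\le E_\theta(x^*)\le\frac{(f^*)^2}{1-\delta/2}\le(1+\delta)(f^*)^2. \tag{17}$$

*Evaluating $\chi$.* Let $\lambda=\varepsilon^2\theta/(1-\theta)$, and consider (2) with $d=\lambda\mathbf 1$ and $b=\mathbf 1$. For $x\in\Delta$,

$$\min_{s\ge0}F(sx)=-\frac1{2\theta E_\theta(x)}.$$

Thus $F(x_F)=-1/(2\theta\chi(\theta))\le-1/(4+2\lambda)$. If $y\ge0$ satisfies $F(y)\le(1-\zeta)F(x_F)$, then $x=y/(\mathbf 1^Ty)$ satisfies $E_\theta(x)\le\chi(\theta)/(1-\zeta)$.

So we can evaluate $\chi(\theta)$ to any inverse polynomial accuracy, together with a point that attains the computed value. Theorem 2 does this within bound (a). Fact 3 with $\beta=2+\lambda$, followed by Markov's inequality, does it within bound (b), because $\lambda\ge\varepsilon^2\delta/4$. In the latter case, with high probability, each column is sampled $\tilde O(1+\lambda^{-1/2})$ times.

*Searching over $\theta$.* Run ternary search on $\Theta$, using values that exceed $\chi$ by at most $\zeta$. By convexity, discarding the third beyond the worse trisection point raises the minimum over the remaining interval by at most $\zeta$. After $\tilde O(1)$ rounds with a small enough $\zeta$, we have $\theta$ and $x$ with

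$$E_\theta(x)\le\min_\Theta\chi+\delta\varepsilon^2/N .$$

By (17), $f(x)^2\le(1+2\delta)(f^*)^2$, and so $f(x)\le(1+\delta)f^*$.

*Distance to $x^*$.* Let $y\in\Delta$ and $\mathbf 1^Tw=0$. Then $(w^Ty)^2\le\|w\|^2(\|y\|^2-1/N)$. The second derivative of $\|\cdot\|$ at $y$ in direction $w$ is therefore at least $\|w\|^2/(N\|y\|^3)\ge\|w\|^2/N$. So $f$ is $(\varepsilon/N)$-strongly convex on $\Delta$, and

$$\|x-x^*\|^2\le2N\delta f^*/\varepsilon\le2N\delta.$$
■

*Proof of Theorem 4:* Write $C=C^+-C^-$ using positive and negative parts. In nonnegative variables $w=(u,\bar u,s)$, the given problem is equivalent to

$$C^+u+C^-\bar u+s=b+C^-\mathbf 1+\mathbf 1,\qquad u+\bar u=\mathbf 1,\qquad s=\mathbf 1. \tag{18}$$

This is a system $Gw=g$ of $n_1=2p+q$ equations. The matrix $G$ is nonnegative, with one to four nonzeros in each column. Feasibility implies $g\ge\mathbf 1$.

Divide the rows by $g_i$, and then scale the columns to have sum one. We get a system $Py=\mathbf 1$ with $P$ column-stochastic. Its nonnegative solutions satisfy $y_j=\sum_iP_{ij}y_j\le4$. After repeating each column four times, we may assume that it has a solution with $0\le y\le\mathbf 1$.

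Define $A$ as follows. Each row of $P$ is an absorbing state. Each column of $P$ is a state whose transitions are given by that column. One further state stays in place with probability $1/2$ and otherwise moves to its own absorbing state.

Take any $x\ge0$. Let $y$ be its restriction to the column states, and put $r=\|Ax-x\|_\infty$ and $c=\|x\|_\infty$. The row states carry mass at most $n_1c$. Since $Py\le r\mathbf 1$, the column states carry mass

$$\mathbf 1^TPy=n_1r-\|r\mathbf 1-Py\|_1 .$$

The two extra states carry at most

$$c+\min\{c,2r\}\le\tfrac43(r+c)-\tfrac13|c-2r| .$$

With $\kappa=n_1+4/3$, it follows that

$$\mathbf 1^Tx\le\kappa f_\infty(x)-\|r\mathbf 1-Py\|_1-\tfrac13|c-2r|. \tag{19}$$

Put a solution $y$ on the column states and the value $2$ on all other states. This vector has $r=1$, $c=2$ and total mass $3\kappa$. With (19), this shows $\min_\Delta f_\infty=1/\kappa$.

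We may assume $\delta\le1/(6\kappa)$, since otherwise $u=0$ meets the claim. For a $(1+\delta)$-optimal $x\in\Delta$, inequality (19) gives

$$\|r\mathbf 1-Py\|_1\le\delta,\qquad|c-2r|\le3\delta .$$

Since $r+c\ge1/\kappa$, we get $r\ge1/(6\kappa)$, and so $\|P(y/r)-\mathbf 1\|_1\le6\kappa\delta$.

Merge the repeated columns and undo the scalings. This gives $w\ge0$ that satisfies (18) to within $\delta(nU)^{O(1)}$. Eliminating $\bar u$ and $s$, and clipping $u$ to $[0,1]^q$, changes the error by at most another factor $(nU)^{O(1)}$. ■

## VI. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

Euclidean robust PageRank can be computed to high accuracy in $\tilde O(mN^{2/3})$ real arithmetic operations, on every directed graph and for every robustness level. The proof uses the fact that the resolvent $R$ is substochastic for every barrier scaling, so only a few of its rows cause ill-conditioning. Algorithm 1 treats those rows together with the few strongly nonlinear coordinates in one small dense problem. For the max-norm version, the same bound would give a subquadratic algorithm for general sparse linear feasibility over a box.

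### B. Future works

We do not claim that the exponent $2/3$ is optimal. A nearly linear bound at high accuracy remains open, even for $\varepsilon=1$. For dense matrices, Theorem 3(a) does not improve on methods based on fast matrix multiplication.

The analysis accounts for inexact subroutines but does not bound bit complexity. The constants are not optimized, and we have not run experiments. It would be useful to test the centering procedure with practical sparse solvers in place of Facts 1 and 2.
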